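# Expected Input at the Critical Point of Echo State Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An echo state network whose recurrent matrix has largest singular value one can forget by a power law on some inputs and exponentially on others. This paper asks which stationary ergodic sources over a finite alphabet can be of the first, critical, kind. For each such tanh network and all but countably many input gains, the critical sources are exactly those that obey one finite-state rule, that is, those carried by one sofic shift. Every sofic shift occurs. For almost every member of an explicit family of analytic sigmoids around tanh, this classification holds with no exceptional gains. For every analytic transfer function that meets mild slope and growth conditions, an aperiodic critical source forces a critical source of positive entropy. Examples show that the last statement fails for smooth transfer functions and for over-tuned networks.

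## Notations in formulas

| Symbol | Meaning |
|---|---|
| $A$, $u=(u_t)_{t\in\mathbb Z}$ | finite alphabet and input sequence |
| $W$, $b_a$ | recurrent $n\times n$ matrix and input vector of the letter $a$ |
| $s_{\max}$, $\lvert\lambda\rvert_{\max}$ | largest singular value and spectral radius of $W$ |
| $g>0$ | input gain, equal to 1 unless mentioned |
| $\theta$ | transfer function, applied entrywise |
| $z_t$, $x_t$ | linear response and state |
| $F_w$ | state update produced by the word $w$ |
| $q_t(u)$ | forgetting curve |
| $\mathcal C$ | set of critical inputs |
| $\lVert\cdot\rVert$ | Euclidean norm |
| $[\,\cdot\,]$ | 1 if the statement holds, otherwise 0 |

## 1 Introduction

A recurrent network can serve as a reservoir only if it forgets its initial state. Jaeger [1] showed that $s_{\max}<1$ suffices for this echo state property. Later work sharpened the condition [2] and made it depend on the input [3]. Mayer [4] proved that the property survives at $s_{\max}=1$ for two transfer functions. At this critical point the input decides how fast the network forgets. An *expected* input keeps a perturbation alive by a power law, while other inputs erase it exponentially. Ways of tuning a network to an expected input are proposed in [5, 6].

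Which inputs, then, can a critical network be made to expect? The examples in [4] are constant or alternating. That paper finds that tanh can anticipate only constant input when all neurons are required to operate at slope one. Its outlook suggests that power law forgetting needs a predictable input, unless the network disregards part of it. One might therefore hope for a network that expects a predictable aperiodic sequence, such as the Thue–Morse sequence, and nothing random.

Three answers are given here, for finite alphabets and $s_{\max}\le1$.

- For analytic transfer functions with the slope and growth bounds of sect. 2, no such network exists. A source can be the only critical source only if it is periodic (Theorem 1).
- For tanh, outside a countable set of input gains, the critical sources are those carried by a sofic shift, and all sofic shifts occur (Theorem 2).
- For almost every sigmoid in a family of analytic perturbations of tanh, this classification has no exceptions, even if the weights are tuned to the sigmoid (Theorem 3).

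No earlier classification of this kind appears to be available. Contractive networks are known to approximate machines with a finite input window [7]. Criticality, however, is an exact property that can depend on the whole past. The closest results concern matrix products. Lagarias and Wang [8] obtained periodic extremal products for piecewise analytic extremal norms, and Theorem 1 adapts their use of descending chains of analytic sets. Without such a hypothesis periodic extremal products may fail to exist [9, 10]. The set $\mathcal C$ is a nonlinear relative of the Mather sets of [11]. The main additional step below is to show, by transcendence arguments, that a single finite graph accounts for all critical sources of a network.

Sect. 2 fixes the definitions. Sect. 3 constructs networks with prescribed critical inputs and gives the limiting examples. Sect. 4 proves Theorem 1, and sect. 5 proves Theorems 2 and 3. The forgetting estimates and the transcendence arguments are in the appendix.

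## 2 Motivation

The network is
$$
z_t=Wx_{t-1}+g\,b_{u_t},\qquad x_t=\theta(z_t)=F_{u_t}(x_{t-1}). \tag{1}
$$
If letters are coded by unit vectors, the $b_a$ are the columns of the input matrix. They include any biases. For a word $w=a_1\dots a_N$ put $F_w=F_{a_N}\circ\dots\circ F_{a_1}$. Except in sect. 3.5, it is assumed that $s_{\max}\le1$.

A transfer function is called **admissible** if

- it is $C^\infty$ and $0\le\theta'\le1$;
- every zero of $1-\theta'$ has finite order;
- $|\theta(z)|\le\rho|z|+\text{const}$ for some $\rho<1$.

As in [4], the points with $\theta'=1$ are called *epi-critical*. They are isolated. Fix a closed ball $K$ that every $F_a$ maps into its interior. All large balls around $0$ have this property. The forgetting curve is
$$
q_t(u)=\operatorname{diam}F_{u_1\dots u_t}(K).
$$

All Jacobians $DF_w$ have norm at most one. A word $w$ is called **lossless** if the set
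$$
V_w=\{(x,v):x\in K,\ \|v\|=1,\ \|DF_w(x)v\|=1\}
$$
is not empty. Subwords of lossless words are lossless.

**Definition.** An input is **critical** if all its finite subwords are lossless. The critical inputs form a closed, shift-invariant set $\mathcal C$. A **source** is a stationary ergodic probability measure on $A^{\mathbb Z}$. It is *carried by* a set if that set has probability one, and it is **critical** if it is carried by $\mathcal C$.

The following lemma connects this definition with forgetting. It is proved in app. A.

**Lemma 1.** Let $\theta$ be admissible.

(a) There are $C,\alpha>0$ with $q_t(u)\le Ct^{-\alpha}$ for all $u$. Each input has exactly one bounded two-sided solution of (1), its *echo state*. This solution is the limit of runs started at times $-N\to-\infty$ from any bounded choice of states.

(b) An input is critical if and only if there are unit vectors $v_t$, $t\in\mathbb Z$, such that along its echo state
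$$
v_t=Wv_{t-1},\qquad \theta'(z_{t,i})=1\ \text{ whenever } v_{t,i}\ne0. \tag{2}
$$

(c) There is $c>0$ with $q_t(u)\ge ct^{-1/2}$ for all $u\in\mathcal C$.

(d) For a source that is not critical, $q_t(u)$ almost surely decays exponentially.

Thus the critical sources are exactly those with power law forgetting. If $\mathcal C$ is empty, compactness bounds the length of lossless words, and all Lyapunov exponents are negative. So a network is critical in the sense of [4] exactly when $\mathcal C\neq\emptyset$. Condition (2) requires slope one only of the neurons that currently carry the perturbation.

A **sofic shift** is the set of label sequences of two-sided paths in a finite directed graph with edges labelled by letters [12]. The empty set is allowed. Equivalently, it is obtained by forbidding a set of words that a finite automaton recognizes. Examples are a periodic orbit, the support of a finite hidden Markov chain, and the sequences with an even number of zeros between successive ones.

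## 3 Critical reservoirs with a prescribed set of inputs

### 3.1 Transfer functions

The two functions of [4] are $\tanh$ and
$$
\theta_{\sin}(z)=\tfrac12z-\tfrac14\sin2z .
$$
Moving the origin to the epi-critical point $\pi/2$ turns the second into the odd function $\tilde\theta_{\sin}(z)=\frac12z+\frac14\sin2z$. In a network this changes only the vectors $b_a$.

The perturbations of tanh used below are
$$
\theta_\gamma(z)=\tanh z+\sum_{m\ge1}\gamma_m\frac{\tanh^{2m+1}z}{2m+1},\qquad |\gamma_m|\le\eta2^{-m}, \tag{3}
$$
where $0<\eta<1$ is fixed and may be arbitrarily small. With $\tau=\tanh z$,
$$
(1-\tau^2)(1-\eta\tau^2)\le\theta_\gamma'(z)\le(1-\tau^2)(1+\eta\tau^2).
$$
So $\theta_\gamma$ is a bounded odd sigmoid whose only epi-critical point is $0$. All these functions are admissible and real analytic. "Almost every $\gamma$" refers to independent, uniformly distributed coefficients.

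### 3.2 An example with a single neuron

Take $\theta_{\sin}$ and $W=-1$. For any signs $r_t=\pm1$, the input $\frac\pi4(2r_t+r_{t-1})$ produces $z_t=r_t\pi/2$ and is therefore critical. Alternating signs give the alternating input of [4]. Independent fair signs give a critical source with one bit of entropy per step. Here the epi-critical points themselves act as the states of a finite automaton. With only one epi-critical point, those states have to be stored in other neurons.

### 3.3 Extension to arbitrary finite-state rules

Two neurons suffice to turn an equation into a criticality condition.

**Lemma 2.** Let $\theta$ be admissible and odd near $0$, with $\theta'(0)=1$. Take a network with $s_{\max}<1$ and a linear function $T$ of its state. Adding two neurons gives a network with $s_{\max}=|\lambda|_{\max}=1$ whose critical inputs are exactly those with $T(x_t)=0$ for all $t$.

**Proof.** Give the new neurons the responses
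$$
z_t^\pm=\tfrac12(x^+_{t-1}+x^-_{t-1})\pm\varepsilon T(x_{t-1}).
$$
Let $e$ be the unit vector with entries $1/\sqrt2$ at these neurons. The new matrix is $ee^T+W'$, where $W'e=W'^Te=0$ and $\|W'\|<1$ for small $\varepsilon$. Hence $s_{\max}=|\lambda|_{\max}=1$, and the only unit vectors whose length is preserved are $\pm e$.

By oddness, $z_t^\pm=\pm\varepsilon T(x_{t-1})$ is a bounded solution, so it belongs to the echo state. Since $0$ is an isolated epi-critical point, (2) holds for small $\varepsilon$ exactly when $T$ vanishes at all times. ∎

Simulations of automata by sigmoid networks are classical [13]. Here a version with small weights and exact zeros is needed.

**Proposition 3.** Let $\theta$ be admissible, analytic and odd, with $\theta'(0)=1$. For every sofic shift $S$ there are rational $W,b_a$ with $s_{\max}=|\lambda|_{\max}=1$ and $\mathcal C=S$. For tanh, one network has $\mathcal C=S$ for all gains $g>0$.

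**Proof.** The function $\theta$ is strictly concave on some interval $[0,\delta]$. Therefore
$$
G(x,y)=\theta(x)+\theta(y)-\theta(x+y) \tag{4}
$$
is positive for small $x,y>0$ and vanishes if $xy=0$. Also $G\le y$ for $x,y\geq 0$.

Take a finite automaton with start state $0$ that accepts the nonempty words not occurring in $S$. For each state $l$ define
$$
s^l_t=[l=0]+\sum_{k\xrightarrow{a}l}G\big(\varepsilon s^k_{t-1},\ \varepsilon[u_t=a]\big), \tag{5}
$$
where the sum runs over the transitions into $l$. Each transition uses three neurons, one for each term of (4). Each $s^l$ is an affine function of their states, so (5) describes a network of the form (1) with $s_{\max}=O(\varepsilon)$.

Start this network at time $-N$ from $x=0$. For small rational $\varepsilon$, all $s^l$ stay in $[0,2]$. If no final segment of $\dots u_{t-1}u_t$, including the empty one, leads from $0$ to $l$, then $s_t^l=0$ by induction. Both facts pass to the echo state as $N\to\infty$. If such a segment exists, positivity propagates along it by (5), and the echo state has $s_t^l>0$.

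Hence $T=\sum_{l\text{ accepting}}s^l$ vanishes at all times exactly when $u\in S$. Apply Lemma 2.

A gain $g$ multiplies both brackets in (5) by $g$. For tanh this does not affect the conclusion, because tanh is strictly concave on $[0,\infty)$ and has only one epi-critical point. ∎

### 3.4 Two examples in which the shape matters

**A rule that is not finite-state.** For $\theta=\tilde\theta_{\sin}$ one has
$$
\theta(y+\pi/4)+\theta(y-\pi/4)=y .
$$
Consider two neurons with responses $\lambda h_{t-1}+f(u_t)\pm\pi/4$, where $h$ is the sum of their states. They compute the exact linear filter $h_t=\lambda h_{t-1}+f(u_t)$, and their recurrent block has norm $2\lambda$. With $A=\{0,1,2\}$ and $\lambda=1/4$, form
$$
h_t=\sum_{r\ge0}\lambda^r[u_{t-r}=1],\qquad h'_t=\sum_{r\ge0}\lambda^{2r}[u_{t-r}\ne0].
$$
A fifth neuron holds $m_t=\theta([u_t=1])$. Three more compute $T=G(\varepsilon^2(h-h'),\varepsilon m)$ one step later. Here $G(x,y)=\sin x\sin y\sin(x+y)$. For small $\varepsilon$, Lemma 2 therefore gives a ten-neuron network whose critical inputs are those with $h_t=h'_t$ whenever $u_t=1$.

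For the periodic repetition of $1\,0^{i-1}\,2\,0^{j-1}$ this condition reads
$$
\frac1{1-\lambda^{i+j}}=\frac{1+\lambda^{2j}}{1-\lambda^{2(i+j)}},
$$
which means $i=j$. The network expects an even beat at any tempo.

No sofic shift carries exactly the critical sources of this network. Suppose a graph with $N$ vertices produces the input with $i=j=N+1$. Each block of zeros then passes through a cycle of length at most $N$. Repeating these cycles produces the input with $i=j+N!$, which is not critical.

**Arbitrary rules for smooth transfer functions.** Let $X\subset\{0,1\}^{\mathbb Z}$ be any closed shift-invariant set. The echo state of
$$
x_t=\tanh(x_{t-1}/4+u_t)
$$
is a continuous injective function of the past, because the two updates map $[0,1]$ injectively onto disjoint intervals. Let $\Omega$ be the compact set of its values on $X$.

Choose a smooth $\psi\ge0$, supported in $[2,5]$, whose zero set in $[3,13/4]$ is $3+\Omega/4$. For small $\varepsilon>0$ the function $\theta=\tanh+\varepsilon\psi$ is admissible, and using it does not change the neuron above. Add two neurons with responses $\pm(3+x_{t-1}/4)$. The sum of their states is $\varepsilon\psi(3+x_{t-1}/4)$, which vanishes at all times exactly when $u\in X$. Lemma 2 gives a five-neuron network with $\mathcal C=X$.

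### 3.5 Comparison with over-tuned networks

Hare, Morris, Sidorov and Theys [10, Theorems 1.1 and 2.3, Lemma 3.3] give positive multiples $B_0,B_1$ of $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ with two properties. Their products form a bounded set. Exactly one source gives the products Lyapunov exponent zero, and this source is Sturmian, hence aperiodic with zero entropy.

This pair can be built into a tanh network. For each $a\in\{0,1\}$ and $i\in\{1,2\}$ take four neurons with responses
$$
(B_ay_{t-1})_i\pm[u_t\ne a],\qquad (B_ay_{t-1})_i\pm1 .
$$
To obtain $y_{t,i}$, add the first two states, subtract the last two, sum over $a$, and divide by $2\tanh^21$. The terms with $a\neq u_t$ cancel, leaving
$$
y_t=\phi(B_{u_t}y_{t-1}),\qquad \phi(z)=\tanh z\,\frac{1-\tanh^2z}{1-\tanh^21\,\tanh^2z}.
$$
Here $\phi'(0)=1$ and $|\phi(z)|<|z|$ for $z\ne0$.

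Let $\nu(y)$ be the supremum of $\|B\,|y|\,\|$ over all products $B$, including the identity, with $|y|$ taken entrywise. This norm satisfies $\nu(B_ay)\le\nu(y)$, and $\nu(\phi(y))<\nu(y)$ for $y\neq0$. By compactness, $y_t\to0$ uniformly in the input, so the network has the echo state property. Linearizing at $y=0$ shows that its top Lyapunov exponent is that of the products.

Thus a 16-neuron tanh network can have an aperiodic source as its only source with exponent zero. The next section shows that this requires $s_{\max}>1$.

## 4 Limits of anticipation for analytic transfer functions

**Theorem 1.** Let $\theta$ be admissible and real analytic, let $A$ be finite, and let $s_{\max}\le1$. Let $\mu$ be a critical source.

(i) Every word of positive probability occurs in a periodic critical input.

(ii) If $\mu$ is not carried by one periodic orbit, there are two different words of equal length all of whose two-sided concatenations are critical. In particular, the network has a critical source of positive entropy.

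**Summary of the proof.** Analyticity yields a word $p$ after which the source imposes no further condition on the initial state and perturbation. The input can be cut and reassembled at occurrences of $p$.

**Proof.** The set $V_w$ is the zero set, in a fixed compact set, of the function $\|DF_w(x)v\|^2-1$, which is analytic on $\mathbb R^{2n}$. By Frisch's theorem [14], the ring of real analytic germs on a compact cube is Noetherian. A strictly decreasing sequence of sets $V_w$ would give a strictly increasing sequence of ideals. So every nonempty family of these sets has a minimal member.

Fix a nonempty word $w_0$ of positive probability. Among the words of positive probability that begin with $w_0$, choose $p$ with $V_p$ minimal. The set $V_p$ is nonempty because $\mu$ is critical. Since always $V_{pw}\subset V_p$,
$$
V_{pw}=V_p\quad\text{whenever $pw$ has positive probability.}
$$

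Let $\mathcal R$ be the set of words $pw$ for which $pwp$ has positive probability. Almost every input contains $p$ infinitely often in both directions, so it is a concatenation of words from $\mathcal R$.

If $r\in\mathcal R$ and $(x,v)\in V_p=V_{rp}$, then
$$
\big(F_r(x),\,DF_r(x)v\big)\in V_p .
$$
By induction, every finite concatenation of words from $\mathcal R$ is lossless. Every two-sided concatenation is therefore critical. Repeating a single word of $\mathcal R$ proves (i).

If all words of $\mathcal R$ commute, they are powers of one word, and $\mu$ is carried by one periodic orbit. Otherwise $rr'\ne r'r$ for some $r,r'\in\mathcal R$, and these two words prove (ii). Choosing between them by independent coin tosses, with a uniformly random phase, gives a source of positive entropy. ∎

Every nonempty closed shift-invariant set carries a source. So under these hypotheses every critical network has a periodic critical input. Together with Proposition 3, the theorem also gives an exact statement for both transfer functions of [4]: *a source is the only critical source of some network with $s_{\max}\le1$ if and only if it is periodic.*

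## 5 Exact condition for a critical source

**Theorem 2.** Let $\theta=\tanh$ and let $A$ be finite.

(i) For every $W$ with $s_{\max}\le1$ and all vectors $b_a$, there is a sofic shift $S$ such that $S\subset\mathcal C$ for every gain $g>0$. For all but countably many gains, a source is critical if and only if it is carried by $S$.

(ii) Every sofic shift occurs in this way, with rational weights and $s_{\max}=|\lambda|_{\max}=1$.

**Theorem 3.** For almost every $\gamma$, the function $\theta_\gamma$ of (3) has the following property. For every finite alphabet and every network with $s_{\max}\le1$, there is a sofic shift $S\subset\mathcal C$ such that a source is critical if and only if it is carried by $S$. Every sofic shift occurs.

**Summary of the proof.** Both realization statements are contained in Proposition 3. For the converse, a finite graph is built from the cancellations that the weights force, and its paths give critical inputs. Transcendence arguments show that on periodic inputs there are no other cancellations. Theorem 1 then passes from periodic inputs to all sources.

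**Proof.** In both theorems $\theta$ is odd and $0$ is its only epi-critical point.

*Step 1: patterns.* Fix a finite set $E=-E$ of reals containing $0$. A **pattern** $\sigma$ is a solvable set of equations of the forms
$$
z_i=\kappa\ \ (\kappa\in E),\qquad z_i=z_j,\qquad z_i=-z_j .
$$
There are finitely many patterns. Let $Z_\sigma\subset\mathbb R^n$ be the solution set. Let $X_\sigma$ be the solution set after each $\kappa$ is replaced by $\theta(\kappa)$. Oddness gives $\theta(Z_\sigma)\subset X_\sigma$. Draw an edge
$$
\sigma\xrightarrow{a}\sigma'\quad\text{if}\quad WX_\sigma+g\,b_a\subset Z_{\sigma'} . \tag{6}
$$
This is a time-dependent version of the balanced synchrony patterns of coupled cell networks [15].

If $u$ labels a two-sided path $\sigma_{t-1}\xrightarrow{u_t}\sigma_t$, then its echo state satisfies
$$
z_t\in Z_{\sigma_t}\quad\text{for all }t. \tag{7}
$$
Indeed, fix one point in each $X_\sigma$ and start at time $-N$ from the point in $X_{\sigma_{-N}}$. By (6), this run satisfies (7) for $t>-N$. Now let $N\to\infty$ and use Lemma 1(a).

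Call an input **explained** if it labels a path in which $\sigma_t$ contains the equation $z_i=0$ whenever its echo state has $z_{t,i}=0$.

*Step 2: schedules.* The set
$$
U=\{v:\|W^tv\|=\|v\|\text{ for all }t\ge0\}=\bigcap_{t\ge0}\ker\big(I-(W^t)^TW^t\big)
$$
is an invariant subspace. The restriction $O$ of $W$ to $U$ is orthogonal, and the vectors in (2) have the form $v_t=O^tv$.

Choose $Q\ge1$ such that $(\lambda/\lambda')^Q=1$ whenever the quotient of two eigenvalues of $O$ is a root of unity. For any $P\ge1$, the equality $\lambda^{PQ}=\lambda'^{PQ}$ then implies $\lambda^Q=\lambda'^Q$. Since $O$ is diagonalizable over $\mathbb C$, interpolation shows that
$$
O^Q\text{ is a real polynomial in }O^{PQ}. \tag{8}
$$

A **schedule** is a $Q$-periodic sequence $J=(J_t)$ of sets of neurons for which some unit vector $v\in U$ has $\operatorname{supp}O^tv\subset J_t$ for all $t$. There are finitely many schedules, and a shifted schedule is again a schedule.

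Every periodic critical input has a schedule with
$$
z_{t,i}=0\quad\text{for all }t\text{ and all }i\in J_t . \tag{9}
$$
To see this, let $P$ be its period. By uniqueness the echo state also has period $P$. The subspace
$$
U'=\{v\in U:(O^tv)_i=0\text{ for all }t,i\text{ with }z_{t,i}\ne0\}
$$
is nonzero by (2), and it is invariant under $O^P$. By (8), $O^QU'=U'$. Let $J_t$ be the set of coordinates that do not vanish identically on $O^tU'$. This is a schedule satisfying (9).

*Step 3: the sofic shift.* Form a finite graph whose vertices are the pairs $(\sigma,J)$ in which $\sigma$ contains $z_i=0$ for every $i\in J_0$. Draw $(\sigma,J)\xrightarrow{a}(\sigma',J')$ if $\sigma\xrightarrow{a}\sigma'$ and $J'_t=J_{t+1}$ for all $t$. Let $S_E$ be the sofic shift of this graph.

By (7) and Lemma 1(b), $S_E\subset\mathcal C$. By (9), $S_E$ contains every explained periodic critical input.

Suppose that all periodic inputs are explained, and let $\mu$ be a critical source. By Theorem 1(i), every word of positive probability occurs in $S_E$. Since $S_E$ is closed and shift-invariant, it carries $\mu$. So in this case the critical sources are exactly those carried by $S_E$.

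*Step 4: periodic inputs are explained.* For Theorem 2 take $E=\{0\}$. Then $X_\sigma=Z_\sigma$ is a linear subspace, and (6) does not depend on $g>0$. App. B shows that each periodic input is explained for all but countably many gains. There are only countably many periodic inputs, so Theorem 2 follows.

For Theorem 3, app. C shows that for almost every $\gamma$ each network has one finite set $E$ for which all periodic inputs are explained. ∎

## 6 Summary, Discussion and Outlook

For $s_{\max}\le1$ and a finite alphabet, whether a source is forgotten by a power law depends only on which words it can produce. For tanh at all but countably many gains, and for almost every $\theta_\gamma$, the rules that can be imposed on these words are exactly the finite-state rules.

This clarifies the role of the shape of the transfer function. The shift $S$ in Theorem 2 is defined by linear algebra on the weights, and it is critical for every odd admissible function with $\theta'(0)=1$. Special shapes can do more. The function $\theta_{\sin}$ can compare two unbounded time intervals, and smooth perturbations of tanh can realize any closed shift-invariant set of binary inputs.

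Three questions are left open. The first is whether the sofic description also holds for tanh at the exceptional gains, possibly with a larger shift. Theorem 1 still applies there. The second is which sofic shifts occur when $W$ must be normal, since the construction in Proposition 3 does not ensure normality. The third is what replaces the finite graph when inputs range over a continuum.

## References

[1] H. Jaeger. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

[2] I. B. Yildiz, H. Jaeger, S. J. Kiebel. Re-visiting the echo state property. *Neural Networks* 35, 2012.

[3] G. Manjunath, H. Jaeger. Echo state property linked to an input. *Neural Computation* 25, 2013.

[4] N. M. Mayer. Echo state condition at the critical point. *Entropy* 19(1):3, 2017. arXiv:1411.6757.

[5] N. M. Mayer. Input-anticipating critical reservoirs show power law forgetting of unexpected input events. *Neural Computation* 27, 2015.

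[6] N. M. Mayer. Critical echo state networks that anticipate input using morphable transfer functions. arXiv:1606.03674.

[7] B. Hammer, P. Tiňo. Recurrent neural networks with small weights implement definite memory machines. *Neural Computation* 15, 2003.

[8] J. C. Lagarias, Y. Wang. The finiteness conjecture for the generalized spectral radius of a set of matrices. *Linear Algebra Appl.* 214, 1995.

[9] T. Bousch, J. Mairesse. Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. *J. Amer. Math. Soc.* 15, 2002.

[10] K. G. Hare, I. D. Morris, N. Sidorov, J. Theys. An explicit counterexample to the Lagarias–Wang finiteness conjecture. *Adv. Math.* 226, 2011. arXiv:1006.2117.

[11] I. D. Morris. Mather sets for sequences of matrices and applications to the study of joint spectral radii. *Proc. London Math. Soc.* 107, 2013.

[12] D. Lind, B. Marcus. *An Introduction to Symbolic Dynamics and Coding.* Cambridge University Press, 1995.

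[13] C. W. Omlin, C. L. Giles. Constructing deterministic finite-state automata in recurrent neural networks. *J. ACM* 43, 1996.

[14] J. Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.* 4, 1967.

[15] I. Stewart, M. Golubitsky, M. Pivato. Symmetry groupoids and patterns of synchrony in coupled cell networks. *SIAM J. Appl. Dyn. Syst.* 2, 2003.

[16] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.

[17] H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 1992.

[18] E. Bierstone, P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.

[19] O. Le Gal. A generic condition implying o-minimality for restricted $C^\infty$-functions. *Ann. Fac. Sci. Toulouse Math.* 19, 2010.

[20] B. Zilber. Pseudo-exponentiation on algebraically closed fields of characteristic zero. *Ann. Pure Appl. Logic* 132, 2005.

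# Appendix

## A: Forgetting curves

This appendix proves Lemma 1. Let $\delta_t$ be the difference between two runs in $K$ with the same input, and put $h=W\delta_{t-1}$. Then $\|\delta_t\|\le\|h\|\le\|\delta_{t-1}\|$.

**(a)** The argument is the weak contraction argument of [4]. All responses lie in a bounded interval. There $1-\theta'$ has finitely many zeros, each of order at most some $r\ge1$. Integration gives
$$
|\theta(z+h_i)-\theta(z)|\le|h_i|-c|h_i|^{r+1}.
$$
Squaring and summing over neurons yields
$$
\|\delta_t\|^2\le\|h\|^2-c'\|h\|^{r+2}\le\|\delta_{t-1}\|^2-c'\|\delta_t\|^{r+2}.
$$
Since $\|\delta_t\|$ does not increase, summing over time gives $c't\|\delta_t\|^{r+2}\le(\operatorname{diam}K)^2$.

The nested compact sets $F_{u_{-N}\dots u_t}(K)$ therefore shrink to a point $x_t$. The same holds for every larger ball, which proves the statements about echo states.

**(b)** For a critical input, take a lossless run on each interval $[-N,N]$ and pass to a convergent subsequence. The limit is the echo state, together with unit vectors
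$$
v_t=\operatorname{diag}(\theta'(z_t))\,Wv_{t-1}.
$$
Neither factor increases length, and the diagonal entries lie in $[0,1]$. Hence (2) holds. Conversely, (2) makes every subword lossless.

**(c)** Compare the echo state with the run from $x_0+\varepsilon v_0$. This point lies in $K$ for all $\varepsilon$ below a fixed positive bound. From $\langle W^Tv_t,v_{t-1}\rangle=1$ and $\|W^Tv_t\|\le1$ one gets $W^Tv_t=v_{t-1}$.

On the support of $v_t$ the slope $\theta'$ attains its maximum $1$, so $\theta''=0$ there. Taylor's formula gives
$$
\langle\delta_t,v_t\rangle\ge\langle h,v_t\rangle-C\|h\|^3\ge\langle\delta_{t-1},v_{t-1}\rangle-C\varepsilon^3 .
$$
Thus $q_t\ge\varepsilon-Ct\varepsilon^3$. Choose $\varepsilon$ to be a small constant times $t^{-1/2}$.

**(d)** Some word $w$ that is not lossless has positive probability. By compactness $\max_K\|DF_w\|<1$, so $F_w$ is a strict contraction of the convex set $K$. By the ergodic theorem, disjoint occurrences of $w$ almost surely have positive frequency. The remaining updates do not expand distances. ∎

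## B: Periodic inputs with the hyperbolic tangent

Two published results are used.

- **Ax [16].** Let $\xi_1,\dots,\xi_r$, with $r\ge1$, be analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(\xi_1,\dots,\xi_r,e^{\xi_1},\dots,e^{\xi_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.
- **Sussmann [17].** Let $\ell_1,\dots,\ell_m$ be nonconstant real affine functions on $\mathbb R^r$, no two equal up to sign. Then $1,\tanh\ell_1,\dots,\tanh\ell_m$ are linearly independent.

Fix an input of period $P$ and regard its echo state as a function of $g$.

**Regular gains.** The $P$-periodic solutions of (1) form a real analytic set of points $(g,z)\in(0,\infty)\times\mathbb R^{nP}$. Such a set is a countable union of connected analytic submanifolds [18]. There is exactly one solution for each $g$, so these manifolds are points or curves. On each curve $g$ is nonconstant and has at most countably many stationary points.

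Hence the functions $z_{t,i}(g)$ are analytic on an open set with countable complement. On each component of that set, each of them vanishes either identically or at countably many points at most. Therefore all but countably many gains $g_0$ lie in an open interval on which

- every $z_{t,i}$ is analytic, and
- every $z_{t,i}$ that vanishes at $g_0$ vanishes identically.

It remains to show that the input is explained at such a $g_0$.

**Independence.** Let $y_1,\dots,y_m$ represent, up to sign, the nonconstant functions among the $z_{t,i}$ on this interval. The claim is that
$$
1,\ g,\ \tanh y_1,\ \dots,\ \tanh y_m\quad\text{are linearly independent over }\mathbb R. \tag{10}
$$
This is clear for $m=0$. Otherwise choose a maximal subfamily of the $y_j$ that is independent over $\mathbb Q$ modulo constants. Dividing it by a suitable integer gives functions $\xi_1,\dots,\xi_r$ with $y_j=\ell_j(\xi)$, where the $\ell_j$ are affine with integer linear coefficients. The $\ell_j$ are nonconstant, and no two are equal up to sign.

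Every state $x_{t,i}$ is now a real rational function of $e^{\xi_1},\dots,e^{\xi_r}$. By (1), every response $z_{t,i}$, and hence every $\xi_k$, lies in
$$
\mathbb R(g,e^{\xi_1},\dots,e^{\xi_r}).
$$
Ax's theorem forces these $r+1$ generators to be algebraically independent. A linear relation among the functions in (10) therefore stays valid when $g,\xi_1,\dots,\xi_r$ are treated as independent variables. The coefficient of $g$ must vanish, and the other coefficients vanish by Sussmann's lemma. This proves (10).

**The path.** Let $\sigma_t$ contain the equation $z_i=0$ for each constant function $z_{t,i}$. Let it also contain the equations $z_i=\pm z_j$ that hold identically among the nonconstant ones. Then
$$
z_t(g)=c_t+\sum_jy_j(g)\,d_{t,j},\qquad x_t(g)=\tanh c_t+\sum_j\tanh(y_j(g))\,d_{t,j}.
$$
Here $c_t$ collects the constant coordinates, and the vectors $d_{t,j}\in\{0,\pm1\}^n$ span $Z_{\sigma_t}=X_{\sigma_t}$.

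Let $\varphi$ be a linear functional that vanishes on $Z_{\sigma_{t+1}}$. Then
$$
\varphi(z_{t+1}(g))=\varphi\big(Wx_t(g)+g\,b_{u_{t+1}}\big)
$$
is constant in $g$. By (10), $\varphi(Wd_{t,j})=0$ for all $j$, and $\varphi(b_{u_{t+1}})=0$. This is the edge condition (6). Every response that vanishes at $g_0$ is constant, so the path explains the input. ∎

## C: Periodic inputs with a typical sigmoid

Write $\operatorname{td}$ for transcendence degree, over $\mathbb Q$ unless another field is indicated. Inequalities like (11) are known for generic smooth functions [19]. Minimizing the defect $\Delta$ below is Hrushovski's predimension method, as used for exponential fields in [20].

**A transcendence inequality.** For almost every $\gamma$, the function $\theta=\theta_\gamma$ satisfies
$$
\operatorname{td}\mathbb Q\big(Y,\theta(Y)\big)\ge|Y|\quad\text{for every finite }Y\subset(0,\infty). \tag{11}
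$$
Indeed, suppose (11) fails for distinct $y_1,\dots,y_m$. Then $(y,\theta(y))$ lies in a real algebraic set $M\subset\mathbb R^{2m}$ of dimension less than $m$, defined over $\mathbb Q$. There are countably many such sets. Fix one, and fix $\gamma_{m+1},\gamma_{m+2},\dots$.

For distinct positive $y_i$, the matrix $(\tanh^{2j+1}y_i)_{1\le i,j\le m}$ is a rescaled Vandermonde matrix and is invertible. So (3) expresses $(\gamma_1,\dots,\gamma_m)$ as a smooth function of $(y,\theta(y))$. The set $M$ is a finite union of manifolds of dimension less than $m$, so its image under this function has measure zero. The exceptional set of $\gamma$ is a projection of a $\sigma$-compact set and hence measurable. Fubini's theorem proves (11).

From now on fix $\theta$ satisfying (11). This choice does not depend on the network.

**The finite set $E$.** Given a network, let $\mathbb K$ be the field generated by the entries of $W$ and of the vectors $g\,b_a$. By (11),
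$$
\Delta(Y)=\operatorname{td}\mathbb K\big(Y,\theta(Y)\big)-|Y|
$$
is a nonnegative integer for every finite $Y\subset(0,\infty)$. Let $Y_0$ minimize it, and put
$$
\mathbb K_0=\mathbb K\big(Y_0,\theta(Y_0)\big),\qquad E=\{0\}\cup Y_0\cup(-Y_0).
$$
For $Y$ disjoint from $Y_0$, the inequality $\Delta(Y\cup Y_0)\ge\Delta(Y_0)$ says that
$$
\operatorname{td}_{\mathbb K_0}\mathbb K_0\big(Y,\theta(Y)\big)\ge|Y|. \tag{12}
$$

**The path.** Take any periodic input. Let $Y$ be the finite set of values $|z_{t,i}|$ of its echo state that lie outside $E$. By oddness, all states $x_{t,i}$ lie in $\mathbb K_0(\theta(Y))$. By (1), so do all responses. Hence $\mathbb K_0(Y,\theta(Y))=\mathbb K_0(\theta(Y))$. By (12), the numbers $\theta(y)$, $y\in Y$, are algebraically independent over $\mathbb K_0$.

Let $\sigma_t$ consist of all pattern equations that $z_t$ satisfies. Grouping coordinates by their absolute values gives
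$$
x_t=c_t+\sum_{y\in Y}\theta(y)\,d_{t,y},\qquad X_{\sigma_t}=c_t+\operatorname{span}\{d_{t,y}:y\in Y\},
$$
with $c_t\in\mathbb K_0^n$ and $d_{t,y}\in\{0,\pm1\}^n$.

Substitute $z_{t+1}=Wx_t+g\,b_{u_{t+1}}$ into any equation of $\sigma_{t+1}$. The result is an affine relation among the $\theta(y)$ with coefficients in $\mathbb K_0$. By independence it is trivial, so the equation holds on all of $WX_{\sigma_t}+g\,b_{u_{t+1}}$. This is the edge condition (6). The patterns record every zero response, so the input is explained. ∎
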